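# COLINFINE FUNCTIONS AND THE GAUSS IMAGES OF THEIR LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Linh and Penot recognizes nonsmooth pseudolinear (colinfine) functions through the constancy of a normalized generalized derivative on every level set. We show that much less is needed. Consider a continuous function on an open convex subset of a Banach space, with a nowhere vanishing linear generalized derivative obeying two sign conditions. It is colinfine as soon as, for a dense set of levels, the normalized derivatives along the level set form a set of length zero. For a Fréchet derivative, a totally disconnected set is enough. A version for radially continuous functions on normed spaces, under a pointedness condition, contains the theorem of Linh and Penot and removes one of its hypotheses. No positive bound on the length suffices, but in finite dimensions a small bound yields approximate quasiaffinity, with a constant independent of the dimension.

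**Key words:** *colinfine function, Darboux property, Gauss image, generalized derivative, plank theorem, pseudolinear function*

**Mathematics Subject Classification:** *26B25, 26B05, 46G05, 49J52, 90C26*

## 1 Introduction

Functions which are both pseudoconvex and pseudoconcave, such as the objectives of linear fractional programming, retain many features of affine functions. They are known as pseudolinear functions, and their first-order theory goes back to [3], [10], [12], [16]. A differentiable function without critical points on an open convex set is pseudolinear exactly when its normalized gradient is constant on each level set (see [10] and [2, Theorems 4.13, 4.14]). Linh and Penot [13, Theorem 3.15] carried this criterion over to radially continuous functions on normed spaces. They replace the derivative by a bifunction $h$, linear in the direction and subject to three conditions $(H^+)$, $(H^-)$, $(E_0)$, and they call the functions obtained $h$-colinfine. They also show that on the whole space the normalized derivative of such a function is constant.

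Among later contributions, Steinwart [18] represents continuous, locally nonconstant functionals with convex level sets by families of hyperplanes, and Ivanov [9] characterizes pseudolinearity through the Clarke–Rockafellar subdifferential. These results start from the convexity of all level sets or from conditions on all pairs of points.

We ask instead how small the set of normalized derivatives along a level set, its *Gauss image*, can be when the function is not colinfine. We keep the assumptions of [13, Theorem 3.15], including the nonvanishing of the generalized derivative, but we drop $(E_0)$. In section 3 we prove that if a continuous function is not colinfine, then a whole ball of directions is tangent to each level set in a whole interval of levels. In a Banach space, Ball's plank theorem [1] then bounds the lengths of the corresponding Gauss images away from zero. Thus "one point at every level" can be replaced by "length zero at a dense set of levels". The same holds for radially continuous functions on any normed space if these Gauss images satisfy a pointedness condition, which singletons satisfy trivially.

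In section 4 we replace length zero by total disconnectedness, for continuous functions in Banach spaces, when the level sets in question have tangent hyperplanes in the Fréchet sense. This strengthens the classical differentiable criterion as well, and rests on Malý's Darboux theorem [14]. Section 5 contains a stability estimate in finite dimensions. Rigidity caused by a small range of the whole gradient, for $C^1$ functions, has been studied by Korobkov [11]. Here only normalized derivatives along individual level sets are constrained, and they are not assumed to be continuous or even measurable.

## 2 Colinfine and Quasiaffine Functions

Throughout, $X\neq\{0\}$ is a real normed space with closed unit ball $B_X$, and $B(x,\rho):=x+\rho B_X$. The set $C\subset X$ is nonempty, open and convex. We are given $f:C\to\mathbb R$ and $\ell:C\to X^*\setminus\{0\}$, and we put
$$h(x,u):=\langle\ell(x),u\rangle,\qquad \nu(x):=\frac{\ell(x)}{\|\ell(x)\|},\qquad Z_r:=f^{-1}(r),\qquad G_r:=\nu(Z_r).$$
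The set $G_r$, possibly empty, is the *Gauss image* of the level $r\in\mathbb R$. It is endowed with the metric of the dual norm.

Following [13], $f$ is *$h$-colinfine* if, for all $w,x\in C$, the numbers $f(w)-f(x)$ and $h(x,w-x)$ have the same sign (positive, negative or zero). It is *quasiaffine* if
$$\min\{f(a),f(b)\}\le f(y)\le\max\{f(a),f(b)\}\qquad (a,b\in C,\ y\in[a,b]).$$
We say that **(H)** holds if $f$ is radially continuous, i.e. continuous on segments, and the following two conditions of [13] are satisfied for all $w,x\in C$:

$(H^+)$ if $h(x,w-x)>0$, then $f(z)>f(x)$ for some $z\in\,]x,w[$;

$(H^-)$ if $h(x,w-x)<0$, then $f(z)<f(x)$ for some $z\in\,]x,w[$.

Both conditions hold when $h$ lies between the lower and upper Dini derivatives of $f$. Assumption (H) is unchanged when $(f,\ell)$ is replaced by $(-f,-\ell)$.

**Lemma 2.1.** *Assume (H), and let $x\in C$, $u\in X$.*

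(a) *If $f(x+tu)\ge f(x)$ for all small $t>0$, then $\langle\nu(x),u\rangle\ge0$.*

(b) *If $t\mapsto f(x+tu)$ has a local extremum at $0$, or is constant on a nontrivial interval with endpoint $0$, then $\langle\nu(x),u\rangle=0$.*

(c) *The function $f$ has no local extremum.*

*Proof.* Assertion (a) follows from $(H^-)$ with $w:=x+tu$ and $t>0$ small. Applying (a) to $\pm f$ and $\pm u$ gives (b). Since $\nu(x)\neq0$, (b) implies (c). □

**Lemma 2.2.** *Under (H), $f$ is $h$-colinfine if and only if it is quasiaffine.*

*Proof.* Let $f$ be $h$-colinfine and let $y\in\,]a,b[$. By linearity, $h(y,a-y)$ and $h(y,b-y)$ are neither both positive nor both negative. Hence $f(y)$ lies between $f(a)$ and $f(b)$.

Conversely, let $f$ be quasiaffine. If $h(x,w-x)>0$, the point $z$ of $(H^+)$ satisfies $f(x)<f(z)\le\max\{f(x),f(w)\}$, so $f(w)>f(x)$. Likewise, $h(x,w-x)<0$ gives $f(w)<f(x)$. If $h(x,w-x)=0$, choose $v$ with $h(x,v)>0$. The first two cases give $f(w-tv)<f(x)<f(w+tv)$ for small $t>0$, and radial continuity yields $f(w)=f(x)$. □

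**Remark 2.3.** Condition $(E_0)$ of [13] requires that $h(x,w-x)=0$ imply $f(w)=f(x)$. Under (H), it is by itself equivalent to $f$ being $h$-colinfine. Indeed, if $f$ is not quasiaffine, its restriction to some segment $[a,b]$ has an extremum at an interior point $x$ with $f(x)\ne f(a)$, while $h(x,a-x)=0$ by Lemma 2.1(b). This is why we do not assume $(E_0)$.

We call the level $r$ *pointed* if there are $u\in X$ and $c>0$ such that $\langle\xi,u\rangle\ge c$ for all $\xi\in G_r$. This is the case when $G_r$ has at most one point.

**Lemma 2.4.** *If (H) holds and the pointed levels are dense in $\mathbb R$, then $f$ is continuous.*

*Proof.* Let $r$ be pointed, with $u,c$ as above, and let $U$ be the open ball of center $u$ and radius $c$. Then $\langle\xi,v\rangle>0$ for $\xi\in G_r$ and $v\in U$.

We claim that $f(x)>r$ implies $f(x+tv)>r$ whenever $v\in U$, $t>0$ and $x+tv\in C$. Otherwise, radial continuity provides a first point $z$ of $Z_r$ on the segment from $x$ to $x+tv$. Since $f>r$ on $[x,z[$, Lemma 2.1(a) gives $\langle\nu(z),-v\rangle\ge0$, a contradiction.

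Given $w$ with $f(w)>r$, choose $t>0$ such that $x:=w-tu\in C$ and $f(x)>r$. Then $f>r$ on the neighborhood $C\cap(x+tU)$ of $w$. So $\{f>r\}$ is open, and by symmetry so is $\{f<r\}$. As this holds for a dense set of $r$, the function $f$ is continuous. □

The next estimate will provide the necessity part of our criteria. Its proof adapts the parallel hyperplane lemma of Phelps [15]. In Euclidean spaces, the Lipschitz behavior of the normals of a foliation by hyperplanes is a known phenomenon; compare [17].

**Proposition 2.5.** *If $f$ is $h$-colinfine, $w\in C$ and $B(x,\rho)\subset C$ with $\rho>0$, then*
$$\|\nu(w)-\nu(x)\|\le\frac2\rho\,|\langle\nu(w),w-x\rangle|. \tag{2.1}$$

*Proof.* Changing the signs of $f$ and $\ell$ if necessary, assume that $f(x)\le f(w)$. Then $\delta:=\rho^{-1}\langle\nu(w),w-x\rangle\ge0$. If $v\in B_X$ and $\langle\nu(x),v\rangle\le0$, then $f(x+\rho v)\le f(x)\le f(w)$, whence $\langle\nu(w),v\rangle\le\delta$.

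The constraint $\langle\nu(x),v\rangle\le0$ satisfies Slater's condition on $B_X$. Hence there is a multiplier $\lambda\ge0$ with $\|\nu(w)-\lambda\nu(x)\|\le\delta$. Since $\nu(w)$ and $\nu(x)$ have norm one, $|1-\lambda|\le\delta$, and (2.1) follows. □

## 3 Gauss Images of Length Zero

We first describe the failure of quasiaffinity without reference to $\ell$.

**Definition 3.1.** A pair $(r,u)\in\mathbb R\times X$ is a *fold* of $f$ if there is a segment $[a,a+u]\subset C$ on which the maximum or the minimum of $f$ equals $r$, while $f(a)\neq r$ and $f(a+u)\ne r$.

For a subset $G$ of the unit sphere of $X^*$, put $K(G):=\bigcup_{\xi\in G}\ker\xi$. Thus $K(G_r)$ is the set of directions tangent to $Z_r$ at some point. Under (H), Lemma 2.1(b) shows that
$$(r,u)\text{ is a fold}\ \Longrightarrow\ u\in K(G_r). \tag{3.1}$$

The following lemma is a form of Rolle's theorem in which both the direction and the level are prescribed. Given $a,b\in C$, we write $T_s:=[a,b]+sB_X$.

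**Lemma 3.2.** *Let $f$ be continuous, let $0<2s<\rho$, and suppose that $W:=B(a,\rho)\cup B(b,\rho)\subset C$. Assume that*
$$f<r\ \text{ on } W,\qquad f\le r\ \text{ on }T_s,\qquad f(z)\ge r\ \text{ for some } z\in T_{\rho-2s}.$$
*Then $(r,u)$ is a fold for every $u\in B(b-a,2s)$.*

*Proof.* Write $u=b-a+2e$ and $z=a+t(b-a)+v$, with $\|e\|\le s$, $t\in[0,1]$ and $\|v\|\le\rho-2s$. Put $a_0:=a-e$ and $a_1:=a+v-2te$. Then
$$a_0+u=b+e,\qquad a_1+u=b+v+2(1-t)e,\qquad a_1+tu=z.$$
For $\theta\in[0,1]$, the point $a_\theta:=(1-\theta)a_0+\theta a_1$ therefore lies in $B(a,\rho)$, and $a_\theta+u$ lies in $B(b,\rho)$. The function
$$M(\theta):=\max_{0\le\tau\le1}f(a_\theta+\tau u)$$
is continuous. We have $M(0)\le r$ because $[a_0,a_0+u]\subset T_s$, and $M(1)\ge f(z)\ge r$. So $M(\theta)=r$ for some $\theta$, while $f<r$ at both ends of the corresponding segment. □

**Proposition 3.3.** *If $f$ is continuous, has no local extremum and is not quasiaffine, then its set of folds has nonempty interior in $\mathbb R\times X$.*

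*Proof.* Replacing $f$ by $-f$ if necessary, we find $a,b\in C$ and $y\in[a,b]$ with
$$m:=f(y)=\max_{[a,b]}f>\max\{f(a),f(b)\}.$$
Choose $\rho>0$ such that $B(a,\rho)\cup B(b,\rho)$ is contained in $\{x\in C:f(x)<m\}$. Since $y$ is not a local maximizer, there is $z\in B(y,\rho/2)$ with $f(z)>m$. Fix $m'\in\,]m,f(z)[$. By compactness of $[a,b]$, there is $s\in\,]0,\rho/4]$ such that $f\le m'$ on $T_s$. By Lemma 3.2, every element of $]m',f(z)[\,\times B(b-a,2s)$ is a fold. □

To measure Gauss images we use the one-dimensional Hausdorff content
$$\mathcal H^1_\infty(G):=\inf\Big\{\sum_{i}\operatorname{diam}E_i:\ G\subset\bigcup_{i\in\mathbb N}E_i\Big\}.$$
It does not exceed the length (one-dimensional Hausdorff measure) of $G$, and it vanishes exactly when $G$ has length zero. We need Ball's plank theorem [1, Theorem 1]: *if the unit ball of a Banach space is covered by countably many sets $\{v:|\langle\xi_i,v\rangle-m_i|\le w_i\}$, with $\|\xi_i\|=1$ and $w_i\ge0$, then $\sum_iw_i\ge1$.*

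**Lemma 3.4.** *Let $G$ be a subset of the unit sphere of $X^*$.*

(a) *If $G$ has length zero and $K(G)\ne X$, then $K(G)$ has empty interior.*

(b) *If $X$ is complete and $B(u_0,\delta)\subset K(G)$ with $\delta>0$, then*
$$\mathcal H^1_\infty(G)\ge\frac{\delta}{\|u_0\|+\delta}.$$

*Proof.* (a) Fix $e\notin K(G)$ and $u\in X$. The function $q(\xi):=\langle\xi,u\rangle/\langle\xi,e\rangle$ is Lipschitz on each of the sets $\{\xi\in G:|\langle\xi,e\rangle|\ge1/k\}$, $k\ge1$, and these sets cover $G$. Hence $q(G)$ is Lebesgue null. For $t\notin q(G)$ we have $u-te\notin K(G)$, and such $t$ can be taken arbitrarily small.

(b) Cover $G$ by countably many nonempty sets $E_i\subset G$, of diameters $d_i$, and pick $\xi_i\in E_i$. For each $v\in B_X$, some element of some $E_i$ vanishes at $u_0+\delta v$. For this index,
$$\big|\langle\xi_i,v\rangle+\delta^{-1}\langle\xi_i,u_0\rangle\big|\le\delta^{-1}(\|u_0\|+\delta)\,d_i.$$
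The plank theorem gives $\delta^{-1}(\|u_0\|+\delta)\sum_id_i\ge1$. □

We can now prove the main result.

**Theorem 3.5.** *Under (H), the following assertions are equivalent:*

(a) *$f$ is $h$-colinfine;*

(b) *$\nu$ is constant on each level set of $f$;*

(c) *for a dense set of $r\in\mathbb R$, the level $r$ is pointed and $G_r$ has length zero;*

(d) *$f$ is continuous and the pairs $(r,u)$ with $u\notin K(G_r)$ are dense in $\mathbb R\times X$.*

*If $X$ is a Banach space, they are also equivalent to:*

(e) *$f$ is continuous and, for every $\varepsilon>0$, the set of $r$ with $\mathcal H^1_\infty(G_r)<\varepsilon$ is dense in $\mathbb R$.*

*Proof.* (a)⇒(b). If $f(w)=f(x)$, then $\langle\nu(w),w-x\rangle=0$, and (2.1) gives $\nu(w)=\nu(x)$.

(b)⇒(c) is clear.

(c)⇒(d). Continuity follows from Lemma 2.4. For $r$ as in (c), pointedness gives $K(G_r)\neq X$. By Lemma 3.4(a), the complement of $K(G_r)$ is dense in $X$.

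(d)⇒(a). Suppose that $f$ is continuous but not $h$-colinfine. By Lemmas 2.1(c) and 2.2, Proposition 3.3 applies. Together with (3.1), it provides a nonempty open interval $I$ and a ball $B(u_0,\delta)$, $\delta>0$, such that
$$B(u_0,\delta)\subset K(G_r)\qquad\text{for all } r\in I. \tag{3.2}$$
This contradicts (d).

Finally, (b) and (d) together imply (e). If $X$ is complete and $f$ is continuous but not $h$-colinfine, then (3.2) and Lemma 3.4(b) give $\mathcal H^1_\infty(G_r)\ge\delta/(\|u_0\|+\delta)$ for all $r\in I$. So (e) fails. □

The implication (b)⇒(a) is [13, Theorem 3.15(a)] without $(E_0)$. The next corollary contains part (b) of that theorem.

**Corollary 3.6.** *Assume (H) and one of the equivalent assertions of Theorem 3.5. Then*
$$\|\nu(w)-\nu(x)\|\le\frac{2\|w-x\|}{\operatorname{dist}(x,X\setminus C)}\qquad(w,x\in C). \tag{3.3}$$
*If $C=X$, then $\nu$ is a constant $\xi$, and $f=\varphi\circ\xi$ with $\varphi:\mathbb R\to\mathbb R$ continuous and increasing.*

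*Proof.* Let $\rho$ increase to $\operatorname{dist}(x,X\setminus C)$ in (2.1), this distance being $+\infty$ if $C=X$. In that case $\nu$ is a constant $\xi$, and $f(w)-f(x)$ has the sign of $\langle\xi,w-x\rangle$. Take $\varphi(t):=f(te)$, where $\langle\xi,e\rangle=1$. □

Since Proposition 3.3 does not involve $\ell$, it also applies to subdifferentials. Let $\partial f$ and $f^\circ$ denote the Clarke subdifferential and directional derivative [4]. The sign property in the next statement is pseudolinearity in the sense of [9, Theorem 1]. In contrast with [9, Corollary 1], no quasilinearity is assumed.

**Corollary 3.7.** *Let $X$ be a Banach space and let $f$ be locally Lipschitz on $C$, with $0\notin\partial f(x)$ for all $x\in C$. Suppose that*
$$\widetilde G_r:=\{\xi/\|\xi\|:\ \xi\in\partial f(x),\ x\in Z_r\}$$
*has length zero for a dense set of $r$. Then $f(w)-f(x)$ has the sign of $\langle\xi,w-x\rangle$ for all $w,x\in C$ and $\xi\in\partial f(x)$.*

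*Proof.* The function $f$ has no local extremum. If $(r,u)$ is a fold and $x$ is a corresponding extremum point, then $f^\circ(x;u)\ge0$ and $f^\circ(x;-u)\ge0$. As $\partial f(x)$ is convex and weak\* compact, one of its elements vanishes at $u$, so $u\in K(\widetilde G_r)$. Proposition 3.3 and Lemma 3.4(b) now show that $f$ is quasiaffine.

Let $\xi\in\partial f(x)$ and $u:=w-x$, with $\langle\xi,u\rangle>0$. Then $f^\circ(x;u)>0$, so there are $x_k\to x$ and $t_k\downarrow0$ with $f(x_k+t_ku)>f(x_k)$. Quasiaffinity gives $f(x_k+u)>f(x_k)$ for large $k$, hence $f(w)\ge f(x)$. This holds for an open set of points $w$, so the inequality is strict, since $f$ has no local minimizer. The negative case follows by considering $-f$, and the remaining case by continuity. □

In the following two examples, $\ell=f'$.

**Example 1.** On the Euclidean plane, let $f(x):=x_2+\eta\sin x_1$, with $\eta>0$. Every level is pointed and every $G_r$ is an arc of length $2\arctan\eta$, but $f$ is not colinfine. So no positive bound on the length can replace length zero.

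The density of the set of levels cannot be weakened either. Given a nonempty open interval $I$, take a smooth function $\beta\not\equiv0$ with compact support in $I$ and $|\beta'|\le1/2$. The equation $x_2=f(x)+\beta(f(x))\sin x_1$ defines a smooth function without critical points. It is not colinfine, although $G_r$ is a singleton for every $r\notin I$.

**Example 2.** Give $\mathbb R^2$ the maximum norm, and let $f(x):=x_2/(1-x_1)$ on $C:=\,]-1,1[^2$. This linear fractional function is colinfine. For $x=0$ and $w=(0,t)$ with $0<t<1$, one finds $\|\nu(w)-\nu(x)\|=2t/(1+t)$. Hence the constant $2$ in (3.3) is optimal.

## 4 Totally Disconnected Gauss Images

A set of length zero is totally disconnected, but a totally disconnected set may have infinite length. To reach such sets we use a uniform version of $(H^+)$ and $(H^-)$.

**Definition 4.1.** Condition (F) holds at $x\in C$ if for every $\eta>0$ there is $\delta>0$ such that $B(x,\delta)\subset C$ and
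$$\|v\|\le\delta,\quad\langle\nu(x),v\rangle>\eta\|v\|\quad\Longrightarrow\quad f(x-v)<f(x)<f(x+v).$$

Condition (F) holds at $x$ when $\ell(x)$ is the Fréchet derivative of $f$ at $x$. It also holds everywhere for each $h$-colinfine function, differentiable or not.

We shall use Malý's theorem ([14]; see also [8]): *if $g$ is a real Fréchet differentiable function on an open subset $D$ of a Banach space, and $D'\subset D$ is closed and convex with nonempty interior, then $g'(D')$ is connected in the dual norm.* It cannot be applied directly, because a level set of a differentiable function without critical points need not be locally a graph [7]. We obtain a graph where it is needed by a category argument of the kind used in [14], followed by a continuation of the flat pieces of the level set.

**Proposition 4.2.** *Let $X$ be a Banach space, let (H) hold and let $f$ be continuous. Suppose that (F) holds at every point of $Z_r$ and that $G_r$ is totally disconnected. Then*
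$$C\cap(x+\ker\nu(x))\subset Z_r\qquad\text{for all }x\in Z_r.$$

*Proof.* Put $Z:=Z_r$. Call $x\in Z$ *flat* if $Z$ coincides with $x+\ker\nu(x)$ near $x$, and let $N$ be the set of points of $Z$ which are not flat. By Lemma 2.1(b), $\ker\nu$ is constant on $Z$ near a flat point. So the flat points form an open subset of $Z$, and $N$ is closed in $C$.

We shall use the following continuation property.

$(*)$ *If $\langle\nu(x),u\rangle=0$, $t\ge0$, $[x,x+tu]\subset Z$ and $x+tu\notin N$, then $[x,x+t'u]\subset Z$ for some $t'>t$.*

Indeed, $x+tu$ is flat, and $\nu(x+tu)$ vanishes at $u$, by assumption if $t=0$ and by Lemma 2.1(b) if $t>0$. Since $Z$ is closed in the convex set $C$, property $(*)$ proves the proposition when $N=\varnothing$. We assume that $N\ne\varnothing$ and derive a contradiction.

*Step 1: uniform cones on a portion of $N$.* Let $N_k$ be the set of points of $N$ at which the requirement of Definition 4.1 is met with $\eta:=1/20$ and $\delta:=1/k$. These sets cover the Baire space $N$. So there are $k$ and an open set $V$ meeting $N$ such that $N_k\cap V$ is dense in $N\cap V$. Put $\tau:=1/(4k)$. After a translation and a shrinking of $V$, we may assume that $0\in N_k\cap V$ and $V\subset B(0,\tau/8)$. Choose a unit vector $e$ with $\langle\nu(0),e\rangle>9/10$.

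For $\|v\|\le3/4$ we have $\langle\nu(0),e+v\rangle>3/20>\eta\|e+v\|$, so $f(\tau(e+v))>r$. Consequently, $f(x+\tau(e+v))>r$ for $x\in N_k\cap V$ and $\|v\|\le5/8$. By the definition of $N_k$, this forces
$$\langle\nu(x),e+v\rangle\ge-\eta\|e+v\|\ge-1/10.$$
Taking the infimum over $v$ gives $\langle\nu(x),e\rangle\ge5/8-1/10>1/2$. Using the definition of $N_k$ once more, we obtain
$$f(x-t(e+v))<r<f(x+t(e+v))\qquad(0<t\le\tau,\ \|v\|<1/4) \tag{4.1}$$
for all $x\in N_k\cap V$.

All the points involved lie in $B(0,1/k)\subset C$. By density and continuity, (4.1) holds with weak inequalities for every $x\in N\cap V$. These inequalities are in fact strict, because $v$ ranges over an open set and $f$ has no local extremum. So (4.1) holds for all $x\in N\cap V$. By Lemma 2.1(a), $\langle\nu(x),e+v\rangle\ge0$ whenever $\|v\|<1/4$, that is,
$$\langle\nu(x),e\rangle\ge1/4\qquad(x\in N\cap V). \tag{4.2}$$

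*Step 2: $Z$ is a graph near $0$.* Let $Y:=\ker\nu(0)$, so that $X=Y\oplus\mathbb Re$. For $\sigma>0$, put
$$D:=\{y\in Y:\|y\|<\sigma/4\},\qquad Q:=D+[-\sigma,\sigma]e,$$
and fix $\sigma$ so small that $Q\subset V$. In particular, $2\sigma\le\tau$. We call the segments $y+[-\sigma,\sigma]e$, $y\in D$, the *fibers* of $Q$. Relation (4.1), at $x=0$ for (i) and at all points of $N\cap Q$ for (ii), shows that:

(i) $f(y-\sigma e)<r<f(y+\sigma e)$ for all $y\in D$;

(ii) a fiber containing a point of $N$ contains no other point of $Z$.

We first check that
$$\langle\nu(z),e\rangle\ne0\qquad(z\in Z\cap Q). \tag{4.3}$$
For $z\in N$ this follows from (4.2). Suppose that $z$ is flat and $\langle\nu(z),e\rangle=0$. By (i), the maximal segment of $Z$ issuing from $z$ in the direction $e$ ends inside the fiber. By $(*)$, it ends at a point of $N$. This contradicts (ii).

By (i), each fiber meets $Z$. Suppose that some fiber contains two points $z_i=y+t_ie$ of $Z$, with $t_1\ne t_2$. Both are flat, by (ii). By (4.3), there are $c_i\in\mathbb R$ such that $u_i:=-y+c_ie\in\ker\nu(z_i)$. Put
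$$z_i(\theta):=z_i+\theta u_i=(1-\theta)y+(t_i+\theta c_i)e,$$
and let $\theta_i$ be the largest $\theta\in[0,1]$ with $[z_i,z_i(\theta)]\subset Z\cap Q$. By (i), $z_i(\theta_i)$ is interior to $Q$. If $\theta_i<1$, then $z_i(\theta_i)\in N$ by $(*)$. If $\theta_i=1$, then $z_i(\theta_i)$ lies on the fiber of $0\in N$, so it equals $0$ by (ii). In both cases $z_i(\theta_i)\in N$, and hence $\theta_i>0$.

Assume, say, that $\theta_1\le\theta_2$. The points $p:=z_1(\theta_1)\in N$ and $z_2(\theta_1)\in Z$ lie on the same fiber, so they coincide. Since $t_1\neq t_2$, this implies $c_1\ne c_2$. Both segments $[z_1,p]$ and $[z_2,p]$ lie in $Z$, so $\nu(p)$ vanishes at $u_1$ and $u_2$ by Lemma 2.1(b). It therefore vanishes at $e$, contrary to (4.2).

Thus $Z\cap Q=\{y+g(y)e:y\in D\}$ for some function $g:D\to\,]-\sigma,\sigma[$ with $g(0)=0$. In $Q$, we have $f>r$ above this graph and $f<r$ below it. Since $f$ is continuous, so is $g$. By Lemma 2.1(a) and (4.3), $\langle\nu(z),e\rangle>0$ on $Z\cap Q$.

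*Step 3: the graph is flat.* Fix $y\in D$ and put $z:=y+g(y)e$. For $y'\in D$, let $\Delta:=y'-y+(g(y')-g(y))e$. Then $f(z+\Delta)=f(z)$, and $\Delta\to0$ as $y'\to y$. Condition (F) at $z$ gives
$$\langle\nu(z),y'-y\rangle+(g(y')-g(y))\langle\nu(z),e\rangle=o\big(\|y'-y\|+|g(y')-g(y)|\big).$$
Since $\langle\nu(z),e\rangle>0$, it follows first that $|g(y')-g(y)|=O(\|y'-y\|)$, and then that $g$ is Fréchet differentiable at $y$, with
$$g'(y)=-\nu(z)|_Y/\langle\nu(z),e\rangle.$$

For $\zeta\in Y^*$, let $\Phi(\zeta)\in X^*$ be the normalization of the functional $v+te\mapsto t-\langle\zeta,v\rangle$, where $v\in Y$ and $t\in\mathbb R$. The map $\Phi$ is continuous and injective, and $\Phi(g'(y))=\nu(z)\in G_r$. Let $D'\subset D$ be a closed ball of $Y$ with center $0$ and positive radius. By Malý's theorem, $\Phi(g'(D'))$ is a connected subset of $G_r$, hence a singleton. So $g'=g'(0)=0$ on $D'$, and $g$ vanishes there. This means that $0$ is flat, whereas $0\in N$. □

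**Theorem 4.3.** *Let $X$ be a Banach space and let (H) hold. Then $f$ is $h$-colinfine if and only if $f$ is continuous and, for a dense set of $r\in\mathbb R$, condition (F) holds on $Z_r$ and $G_r$ is totally disconnected.*

*Proof.* Necessity follows from Theorem 3.5 and the observation after Definition 4.1.

Suppose that the conditions hold and that $f$ is not $h$-colinfine. By Lemmas 2.1(c) and 2.2 and Proposition 3.3, there is a fold $(r,u)$ with $r$ in the given dense set. Let $[a,a+u]$ be a corresponding segment, and let $x$ be a point of it with $f(x)=r$. Then $\langle\nu(x),u\rangle=0$ by Lemma 2.1(b). Proposition 4.2 gives $f(a)=r$, contrary to Definition 3.1. □

For differentiable functions, being colinfine with respect to the derivative is the same as being pseudolinear [3], [13]. We thus obtain the following strengthening of the criterion in [2], [10].

**Corollary 4.4.** *A Fréchet differentiable function without critical points on an open convex subset of a Banach space is pseudolinear if and only if the set $\{f'(x)/\|f'(x)\|:f(x)=r\}$ is totally disconnected for a dense set of $r\in\mathbb R$.*

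Without extra assumptions, total disconnectedness cannot replace length zero in Theorem 3.5(c). The following example, on an incomplete space, is inspired by the vector-valued maps with uniformly separated Gâteaux derivatives of Deville and Hájek [6].

**Example 3.** Let $X$ be the space of finitely supported sequences $(x_n)_{n\ge0}$ with the $\ell^1$ norm, and let $C:=X$. Choose integers $j_n$ and rationals $t_n$, for $n\ge2$, such that $1\le j_n<n$ and each pair in $\{1,2,\dots\}\times\mathbb Q$ occurs infinitely often as $(j_n,t_n)$. Put $\delta_n:=2^{-n}/(1+|t_n|)$ and
$$f(x):=x_0+\frac12\sum_{n\ge2}\delta_n\sin(x_n/\delta_n)\sin(t_nx_{j_n}).$$
On each finite-dimensional subspace the sum is finite and $f$ is smooth. We have $\partial_0f=1$ and $|\partial_kf|\le3/4$ for $k\ge1$. So $f$ is Lipschitz and has a Gâteaux derivative $\ell(x)$ of norm one at each point. Assumption (H) holds, and every level is pointed.

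Let $x\ne w$ lie on the same level set. Then $x_j\ne w_j$ for some $j\ge1$. For all large $n$ we have $\partial_nf(x)=\frac12\sin(t_nx_{j_n})$, and similarly for $w$. Hence
$$\|\nu(x)-\nu(w)\|\ge\frac12\sup_{t\in\mathbb R}|\sin(tx_j)-\sin(tw_j)|\ge\frac12.$$
The last inequality is clear if $x_jw_j=0$; otherwise the mean value in $t$ of the squared difference is $1$ or $2$. Thus every $G_r$ is uniformly discrete. Each level set has more than one point, so assertion (b) of Theorem 3.5 fails and $f$ is not $h$-colinfine.

**Remark 4.5.** We do not know whether (F) can be omitted from Theorem 4.3 in finite dimensions. The Darboux property itself fails for continuous Gâteaux differentiable functions on $\mathbb R^3$ [5]. We also do not know whether the continuity requirement can be omitted from assertions (d) and (e) of Theorem 3.5.

## 5 Gauss Images of Small Length

By Example 1, short Gauss images do not force $f$ to be colinfine. In finite dimensions they do force the inequalities defining quasiaffinity, up to a small displacement of the endpoints. The bound on this displacement involves neither the dimension, nor the choice of the norm, nor a modulus of continuity of $f$.

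**Theorem 5.1.** *Let $X$ be finite dimensional, let (H) hold and let $f$ be continuous. Let $0<\varepsilon<1/2$, and suppose that $\mathcal H^1_\infty(G_r)\le\varepsilon$ for a dense set of $r\in\mathbb R$. Given distinct $a,b\in C$, put*
$$\rho:=3\varepsilon\|b-a\|,\qquad W:=B(a,\rho)\cup B(b,\rho).$$
*If $W\subset C$, then*
$$\min_Wf\le f(y)\le\max_Wf\qquad\text{for all }y\in[a,b].$$

*Proof.* By symmetry, it suffices to exclude that $f(y)>\max_Wf$ for some $y\in[a,b]$. Suppose that this occurs, and fix $s\in\,]0,\rho/3[$. On the compact set $T_s$, the function $f$ attains a maximum $\mu\ge f(y)$. Since $f$ has no local maximizer and $\rho-2s>s$, there is $z\in T_{\rho-2s}$ with $f(z)>\mu$.

Choose $r\in\,]\mu,f(z)[$ with $\mathcal H^1_\infty(G_r)\le\varepsilon$. Lemma 3.2 and (3.1) give $B(b-a,2s)\subset K(G_r)$. By Lemma 3.4(b),
$$\varepsilon\ge\frac{2s}{\|b-a\|+2s}.$$
Letting $s$ increase to $\rho/3=\varepsilon\|b-a\|$, we get $\varepsilon\ge2\varepsilon/(1+2\varepsilon)$. This contradicts $\varepsilon<1/2$. □

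**Example 4.** The linear dependence of $\rho$ on $\varepsilon$ cannot be improved. Take $f(x):=x_2+\eta\sin x_1$ as in Example 1, with $\eta:=\varepsilon/2$, and let $a:=(0,0)$, $b:=(\pi,0)$, $y:=(\pi/2,0)$. Then $f(y)=\eta$, while $f\le\rho\sqrt{1+\eta^2}$ on $B(a,\rho)\cup B(b,\rho)$. So the conclusion of Theorem 5.1 fails for every radius $\rho<\varepsilon/\sqrt{4+\varepsilon^2}$.
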